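\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\bfe}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WS}{\mathsf{W}^{\mathsf{S}*}}
\newcommand{\WD}{\mathsf{W}^{\mathsf{D}*}}
\newcommand{\tr}{^{\top}}

\title{\bf Time Sharing in Public Goods Games over Networks:\\ A Short Proof of the Pandit--Kulkarni Welfare Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Pandit and Kulkarni showed that, in the public goods game of Bramoull\'e and Kranton on a network without isolated agents, the welfare of a particular specialized equilibrium approaches the maximum equilibrium welfare as the concavity parameter of the benefit function tends to one. For forests they obtained the same conclusion, with a possibly different equilibrium, as the parameter tends to zero. We give a short, self-contained proof of their full theorem, with explicit error bounds. We read each agent's equilibrium effort as a length of working time. A greedy rule fits these working times into one period so that neighbours never work simultaneously. On a forest the rule can also ensure that every agent is served at every moment. Thus every equilibrium is an average of independent sets, and on a forest an average of specialized equilibria. The theorem follows from this and one inequality for the derivative of the benefit function.

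\section{Introduction}

Bramoull\'e and Kranton \cite{BK} introduced a game in which agents on a network exert costly effort and share its benefit with their neighbours. The game typically has many Nash equilibria. The \emph{specialized} ones, in which each agent exerts either full effort or none, correspond to the maximal independent sets of the network. At the other extreme are the \emph{distributed} equilibria, in which everyone contributes. One would like to know how much welfare is lost by considering only specialized equilibria.

The main theorem of Pandit and Kulkarni \cite[Theorem 1]{PK} says that the loss vanishes as the benefit function becomes linear beyond the stand-alone effort level, and on forests also as it becomes flat there. Their proof rests on two theorems about a linear complementarity problem from a companion paper \cite{LCP}. Chadha and Kulkarni \cite{CK1,CK2} later built on these results to treat efforts that are imperfect substitutes. The simplest complete proof of the theorem that we know of is still the original one, which has three parts.
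\begin{enumerate}[label=(\roman*)]
\item The maximum weighted effort is found by induction on the network and an exchange argument \cite[Theorem 1]{LCP}.
\item The minimum effort on a forest is found by classifying the possible supports of an equilibrium, extracting a maximal independent set from the support by repeatedly removing leaves of an auxiliary forest, and counting that set \cite[Lemmas 6 and 9, Theorem 2]{LCP}.
\item Welfare is bounded using secant and tangent slopes that depend on each agent's degree. The limits of these slopes are computed, and a continuity theorem for value functions is applied \cite[Section 5]{PK}.
\end{enumerate}

We replace (i) and (ii) by a single greedy schedule (Theorem~\ref{thm:share}). It writes an equilibrium as an average of independent sets, so both effort bounds just say that an average lies between its extreme terms. No description of the support is needed. We replace (iii) by integrating the inequality $0\le b'\le c$, where $b$ is the benefit function and $c$ the marginal cost (Lemma~\ref{lem:welfare}). The resulting error is uniform over equilibria, so no continuity theorem is needed.

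The ingredients have precedents. Giving adjacent vertices disjoint subsets of an interval, of prescribed lengths, is fractional colouring in the form used by Dvo\v{r}\'ak, Sereni and Volec \cite{DSV}. The greedy step in Theorem~\ref{thm:share}(a) is standard in that subject; see Kelly and Postle \cite[Section 3 and Lemma 4.8]{KP}. Theorem~\ref{thm:share}(b) can also be deduced from Farber's linear programming description of independent domination in strongly chordal graphs \cite{Farber}, a class that includes forests. That welfare approaches degree-weighted effort, up to constants, goes back to \cite{BK}. What we add is the use of schedules to compare equilibria, the rule that settles forests directly, and the uniform welfare estimate. None of the cited results is assumed in the proofs.

\subsection{Model, terminology and main results}

Let $G$ be a simple graph on the set of agents $V=\{1,\dots,n\}$, with $n\ge2$. Write $N_i$ for the set of neighbours of $i$, $N[i]=N_i\cup\{i\}$, and $d_i=|N_i|$. Let $d$ be the vector of degrees, $\bfe$ the vector of ones, and $\one_S$ the characteristic vector of $S\subseteq V$. For a vector $w\ge0$, let $\alpha_w(G)$ be the largest value of $w\tr\one_S$ over independent sets $S$. Let $\beta(G)$ be the least size of a maximal independent set.

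Agent $i$ chooses an effort $x_i\ge0$ and receives the utility
\[
U_i(x)=b(\Ef_i(x))-cx_i,\qquad\text{where}\qquad \Ef_i(x)=\sum_{j\in N[i]}x_j .
\]
Here $b'>0$, $b''<0$, and $b'(e^*)=c$ for some $e^*>0$. An \emph{equilibrium} is a pure Nash equilibrium. It is \emph{specialized} if every $x_i$ is $0$ or $e^*$, and \emph{distributed} if every $x_i$ is positive. The \emph{cost} of $x$ is $c\,\bfe\tr x$ and its \emph{welfare} is $\W(x)=\sum_iU_i(x)$. Let $\W^*$ be the maximum welfare over all equilibria, $\WS$ the maximum over specialized equilibria, and $\WD$ the infimum over distributed equilibria.

The \emph{concavity} of $b$, in the terminology of \cite{BK,PK}, is
\[
\sigma_b=\frac{b(ne^*)-b(e^*)}{ce^*(n-1)}\in(0,1).
\]
In all limits, $b$ varies arbitrarily while $G$, $c$, $e^*$ and $b(e^*)$ are held fixed. The following is \cite[Theorem 1]{PK}.

\begin{theorem}\label{thm:main}\textbf{(Welfare at the extremes of concavity)}
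Suppose that $G$ has no isolated agents.
\begin{enumerate}
\item Let $S^*$ be an independent set of maximum $d$-weight. Then $x^*=e^*\one_{S^*}$ is a specialized equilibrium, and
\[
\lim_{\sigma_b\to1}\W^*=\lim_{\sigma_b\to1}\WS=\lim_{\sigma_b\to1}\W(x^*)=n\big(b(e^*)-ce^*\big)+ce^*\alpha_d(G).
\]
\item Let $S'$ be a smallest maximal independent set and $x'=e^*\one_{S'}$. If $G$ is a forest, then
\[
\lim_{\sigma_b\to0}\W^*=\lim_{\sigma_b\to0}\WS=\lim_{\sigma_b\to0}\W(x')=nb(e^*)-ce^*\beta(G).
\]
\item If distributed equilibria exist, the welfare of each is independent of $\sigma_b$, and $\WD\ge\lim_{\sigma_b\to0}\WS$.
\end{enumerate}
\end{theorem}

Put $K=ce^*n(n-1)$. The proof shows that the three quantities in (a) are within $K(1-\sigma_b)$ of their limit, and those in (b) are within $K\sigma_b$ of theirs. On the way we prove the following result, which holds for every value of $\sigma_b$.

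\begin{theorem}\label{thm:effort}\textbf{(Extreme effort and cost)}
\begin{enumerate}
\item For any $G$ and $w\ge0$, the maximum of $w\tr x$ over equilibria is $e^*\alpha_w(G)$, and a specialized equilibrium attains it.
\item If $G$ is a forest, every linear function attains its minimum over equilibria at a specialized equilibrium. In particular, the minimum of $\bfe\tr x$ is $e^*\beta(G)$.
\item For any $G$, every distributed equilibrium has minimum cost among all equilibria.
\end{enumerate}
\end{theorem}

This recovers \cite[Theorem 2]{PK}, including its statement on regular networks, since $e^*\bfe/(r+1)$ is a distributed equilibrium when $G$ is $r$-regular. The further results of \cite{PK} on dependants and well-covered forests are not needed, and we do not revisit them.

\subsection{Organization of the paper}

Section~\ref{sec:back} derives the equilibrium conditions, and Section~\ref{sec:share} constructs the schedule. Theorem~\ref{thm:effort} is proved in Section~\ref{sec:effort} and Theorem~\ref{thm:main} in Section~\ref{sec:welfare}. Section~\ref{sec:concl} concludes.

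\section{Background}\label{sec:back}

The facts in this section are due to \cite{BK}. The utility $U_i$ is concave in $x_i$, and its derivative $b'(\Ef_i(x))-c$ has the sign of $e^*-\Ef_i(x)$. Hence $x\ge0$ is an equilibrium if and only if, for every $i$,
\begin{equation}\label{eq:EE}
\Ef_i(x)\ge e^*,\qquad\text{with equality whenever }x_i>0 .
\end{equation}
In particular, the equilibria do not change as $b$ varies with $e^*$ fixed. They satisfy $x_i\le e^*$, and so $e^*\le\Ef_i(x)\le ne^*$.

For $x=e^*\one_S$, condition \eqref{eq:EE} says that $S$ meets every $N[i]$ and is independent. Thus $e^*\one_S$ is an equilibrium exactly when $S$ is a maximal independent set.

\section{Structure of equilibria: time sharing}\label{sec:share}

Think of $T=[0,e^*)$ as a working period, in which agent $i$ must work for a total time $x_i$. In the next theorem, $S(t)$ is the set of agents at work at time $t$.

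\begin{theorem}\label{thm:share}\textbf{(Equilibria are averages of independent sets)}
Let $x$ be an equilibrium.
\begin{enumerate}
\item There is a step function $t\mapsto S(t)$, from $T$ to the independent sets of $G$, such that
\begin{equation}\label{eq:avg}
x=\int_0^{e^*}\one_{S(t)}\,dt .
\end{equation}
\item If $G$ is a forest, every $S(t)$ can be taken to be a maximal independent set.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{shift} is a finite, possibly empty, union of intervals $[s,t)\subseteq T$.

(a) Let the agents choose one at a time, in any order. Agent $i$ chooses a shift $T_i$ of length $x_i$ that avoids the shifts already chosen by its neighbours. There is always room: if $x_i>0$, then by \eqref{eq:EE} the neighbours occupy a length of at most $\Ef_i(x)-x_i=e^*-x_i$. The sets $S(t)=\{i: t\in T_i\}$ are independent and satisfy \eqref{eq:avg}.

(b) Root each tree and run the same procedure, with parents choosing before their children. When a child $k$ of $i$ chooses, its only constraint is to avoid $T_i$. Let $I$ be the part of $T$ not yet covered by the shifts of agents in $N[i]$. Since $I\subseteq T\setminus T_i$, we may require $k$ to fill as much of this gap as it can:
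\[
T_k\subseteq I\quad\text{if $x_k$ is at most the length of $I$},\qquad\qquad I\subseteq T_k\subseteq T\setminus T_i\quad\text{otherwise}.
\]

Fix any agent $i$. If the second case occurs for some child of $i$, then the shifts of $N[i]$ cover $T$. If not, these shifts are pairwise disjoint, because $i$ avoided its parent (if it has one) and each child avoided all earlier members of $N[i]$. Their total length is $\Ef_i(x)\ge e^*$, so the uncovered part of $T$ is a shift of length zero and is empty. In both cases $S(t)$ meets $N[i]$ for every $t\in T$. As $i$ was arbitrary, every $S(t)$ is maximal.
\end{proof}

\begin{example}
Take $e^*=1$ and the equilibrium $x=(\frac13,\frac23,0,\frac12,\frac12)\tr$ on the path $1,2,3,4,5$, rooted at $1$. Start with $T_1=[0,\frac13)$, $T_2=[\frac13,1)$ and $T_3=\emptyset$. Agent $4$ must fill the gap $[0,\frac13)$ of agent $3$, and may take $T_4=[0,\frac12)$. Then $T_5=[\frac12,1)$, and
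\[
x=\tfrac13\one_{\{1,4\}}+\tfrac16\one_{\{2,4\}}+\tfrac12\one_{\{2,5\}} .
\]
\end{example}

\section{Comparison of equilibria based on effort and cost}\label{sec:effort}

\subsection*{Proof of Theorem~\ref{thm:effort}}

\begin{enumerate}
\item By Theorem~\ref{thm:share}(a), every equilibrium $x$ satisfies
\[
w\tr x=\int_0^{e^*}w\tr\one_{S(t)}\,dt\le e^*\alpha_w(G).
\]
For equality, extend an independent set of maximum weight to a maximal independent set $S$, and take $x=e^*\one_S$.

\item By Theorem~\ref{thm:share}(b), every equilibrium is a convex combination of the specialized equilibria $e^*\one_{S(t)}$. This gives the first claim. The least total effort of a specialized equilibrium is $e^*\beta(G)$.

\item Let $x$ be a distributed equilibrium and $y$ any equilibrium. By \eqref{eq:EE} and the symmetry of adjacency,
\[
e^*\,\bfe\tr x\le\sum_i x_i\Ef_i(y)=\sum_i y_i\Ef_i(x)=e^*\,\bfe\tr y. \tag*{\qedsymbol}
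\]
\end{enumerate}

The last computation is the usual weak duality between fractional packing and fractional domination. It is used for regular graphs in \cite[Lemma 8]{LCP}; see \cite{BKD} for related comparisons of aggregate effort.

\section{Comparison of equilibria based on welfare}\label{sec:welfare}

\begin{lemma}\label{lem:welfare}\textbf{(Uniform linear bounds on welfare)}
With $K=ce^*n(n-1)$, every equilibrium $x$ satisfies
\begin{align}
0&\le \W(x)-\big[nb(e^*)-c\,\bfe\tr x\big]\le K\sigma_b, \label{eq:low}\\
0&\le \big[n\big(b(e^*)-ce^*\big)+c\,d\tr x\big]-\W(x)\le K(1-\sigma_b). \label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
On $[e^*,ne^*]$ we have $0\le b'\le c$. So the functions
\[
f(z)=b(z)-b(e^*)\qquad\text{and}\qquad g(z)=b(e^*)+c(z-e^*)-b(z)
\]
are nondecreasing there. Both start at $0$, and by the definition of $\sigma_b$ they end at $K\sigma_b/n$ and $K(1-\sigma_b)/n$ respectively. Every $\Ef_i(x)$ lies in $[e^*,ne^*]$. The middle term of \eqref{eq:low} is $\sum_if(\Ef_i(x))$. Since $\sum_i\Ef_i(x)=(d+\bfe)\tr x$, the middle term of \eqref{eq:high} is $\sum_ig(\Ef_i(x))$.
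\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Put $L_1=n(b(e^*)-ce^*)+ce^*\alpha_d(G)$ and $L_0=nb(e^*)-ce^*\beta(G)$.

\begin{enumerate}
\item All degrees are positive, so $S^*$ is maximal and $x^*$ is an equilibrium. By Theorem~\ref{thm:effort}(a), every equilibrium has $d\tr x\le e^*\alpha_d(G)=d\tr x^*$. Hence \eqref{eq:high} gives
\[
L_1-K(1-\sigma_b)\le\W(x^*)\le\WS\le\W^*\le L_1 .
\]
Now let $\sigma_b\to1$.

\item On any network, every specialized equilibrium has $\bfe\tr x\ge e^*\beta(G)=\bfe\tr x'$. Hence \eqref{eq:low} gives
\begin{equation}\label{eq:spec}
L_0\le\W(x')\le\WS\le L_0+K\sigma_b .
\end{equation}
On a forest, Theorem~\ref{thm:effort}(b) gives $\bfe\tr x\ge e^*\beta(G)$ for all equilibria, so also $\WS\le\W^*\le L_0+K\sigma_b$. Now let $\sigma_b\to0$.

\item A distributed equilibrium $x$ has $\Ef_i(x)=e^*$ for all $i$. Its welfare is therefore $nb(e^*)-c\,\bfe\tr x$, which does not depend on $\sigma_b$. By Theorem~\ref{thm:effort}(c), $\bfe\tr x\le e^*\beta(G)$, so $\WD\ge L_0$. Since \eqref{eq:spec} holds on any network, $L_0=\lim_{\sigma_b\to0}\WS$. \qed
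\end{enumerate}

\section{Conclusion}\label{sec:concl}

Each half of the equilibrium condition \eqref{eq:EE} has one role in the schedule. The equality at contributing agents leaves room for neighbours to work at different times, and this bounds weighted effort from above on every network. The inequality at all agents supplies enough working time to cover the period. On a forest that time can be placed where it is needed, because each agent has at most one parent whose gap it must fill, and this bounds total effort from below. At the two extremes of concavity, welfare is uniformly close to an affine function of degree-weighted effort or of total effort, which gives the theorem of Pandit and Kulkarni.

\begin{thebibliography}{9}

\bibitem{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135:478--494, 2007.

\bibitem{BKD} Y.~Bramoull\'e, R.~Kranton and M.~D'Amours. Strategic interaction and networks. \emph{American Economic Review}, 104:898--930, 2014.

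\bibitem{CK1} K.~N.~Chadha and A.~A.~Kulkarni. On independent cliques and linear complementarity problems. arXiv:1811.09798, 2018.

\bibitem{CK2} K.~N.~Chadha and A.~A.~Kulkarni. Aggregate play and welfare in strategic interactions on networks. arXiv:1906.07630, 2019.

\bibitem{DSV} Z.~Dvo\v{r}\'ak, J.-S.~Sereni and J.~Volec. Subcubic triangle-free graphs have fractional chromatic number at most $14/5$. \emph{Journal of the London Mathematical Society}, 89:641--662, 2014.

\bibitem{Farber} M.~Farber. Domination, independent domination, and duality in strongly chordal graphs. \emph{Discrete Applied Mathematics}, 7:115--130, 1984.

\bibitem{KP} T.~Kelly and L.~Postle. Fractional coloring with local demands. arXiv:1811.11806, version of November 2018.

\bibitem{LCP} P.~Pandit and A.~A.~Kulkarni. A linear complementarity based characterization of the weighted independence number and the independent domination number in graphs. \emph{Discrete Applied Mathematics}, 244:155--169, 2018. Numbering as in arXiv:1603.05075.

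\bibitem{PK} P.~Pandit and A.~A.~Kulkarni. Refinement of the equilibrium of public goods games over networks: efficiency and effort of specialized equilibria. arXiv:1607.02037, version of July 2016.

\end{thebibliography}

\end{document}
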